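\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{indentfirst}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cons}{{\circ}}
\newcommand{\sneg}{{\sim}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\M}{\mathcal{M}}

\title{The exact number of truth values for controlling consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In this article, the completeness theorem of Coniglio and Ongaratto for the Logics of Controlled Consistency $\LL_n^k$ is given an optimal form. Their general semantics restricts the valuations of a non-deterministic matrix (Nmatrix). We characterize each $\LL_n^k$ by an explicit Nmatrix with no restriction on valuations, and we prove that it has the least possible number of truth values. With $f_i$ the Fibonacci numbers and $k^*=\max\{k,1\}$, this number is $f_{k^*+4}+(n-k^*)f_{k^*+3}$ if $k^*\le n$, and $f_{n+4}$ otherwise. Thus, for fixed $k$, it grows only linearly in $n$. The lower bound holds even if operations may be partial and only the theorems of the logic have to be captured. Furthermore, we replace the axiom $\cons^{n+2}\alpha$ by an arbitrary set of Boolean conditions on the formulas $\cons^i\alpha$ and $\neg\cons^i\alpha$. For every non-trivial logic so obtained, the least number of values is the least size of a graph of a specified kind. For finite $k$, it is finite exactly when an associated language is regular. We also determine all inclusions between the logics $\LL_n^k$.
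\end{abstract}

\section{Introduction}

In a Logic of Formal Inconsistency (LFI), a contradiction $\alpha,\neg\alpha$ becomes explosive in the presence of the statement $\cons\alpha$ that $\alpha$ is consistent \cite{CC}. That statement may itself be contradictory, and so may $\cons\cons\alpha$, and so on. Coniglio and Ongaratto \cite{CO} organized these possibilities in the hierarchy $\LL_n^k$ of Logics of Controlled Consistency. The index $n$ is the last iteration of $\cons$ at which a contradiction is tolerated. The index $k$ measures how far the iterated consistency statements about $\neg\alpha$ must agree with those about $\alpha$.

The general result of \cite{CO} is that $\LL_n^k$ is sound and complete for a three-valued \emph{restricted} Nmatrix (RNmatrix), in which some valuations are discarded by conditions external to the tables. Ordinary Nmatrices, in the sense of Avron and Lev \cite{AL}, are given there for $n=0$ and $n=1$, with 3 and 5 values. The authors observe that their method leads to 8 values for $n=2$ and 13 for $n=3$, and this growth is their reason for turning to RNmatrices. It is natural to ask how much of the growth is forced by the logics.

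Some finite semantics is to be expected. The general methods of Ciabattoni, Lahav, Spendier and Zamansky \cite{CLSZ} and of Caleiro and Marcelino \cite{CM} produce finite, possibly partial, Nmatrices for wide classes of axioms with iterated unary connectives. They store in the value of a formula information about longer formulas built from it. For hierarchies based on iterated negation, Eisenberg and Fern\'andez \cite{EF} work with matrices of Fibonacci size, and Drozdowska and Pawlowski \cite{DP} use values that count down the remaining iterations. Such constructions give upper bounds. On the negative side, many paraconsistent logics are known to have no finite Nmatrix at all \cite{Av19}. Finding the exact minimum is a different problem. It cannot be solved by a general procedure for comparing candidates, since equivalence of finite Nmatrices is undecidable \cite{CFM}.

We solve this problem for the whole hierarchy. Write $k^*=\max\{k,1\}$, and let $f_1=f_2=1$ and $f_{i+2}=f_{i+1}+f_i$. We show that $\LL_n^k$ is sound and complete, for arbitrary sets of premises, with respect to an Nmatrix with
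\begin{equation}\label{eq:nu}
\nu(n,k)=\begin{cases}
f_{k^*+4}+(n-k^*)\,f_{k^*+3} & \text{if } k^*\le n,\\
f_{n+4} & \text{if } k^*>n
\end{cases}
\end{equation}
values. No smaller Nmatrix, even a partial one, has the same valid formulas (Theorem~\ref{thm:main}). In particular, $\LL_n^0$ and $\LL_n^1$ need exactly $3n+2$ values for $n\ge1$. The sequence $3,5,8,13,\dots$ is the exact cost of insisting on a deterministic $\cons$.

The proof applies well beyond the hierarchy. Any set of Boolean conditions on the formulas $\cons^i\alpha$ and $\neg\cons^i\alpha$ may replace the axiom $\cons^{n+2}\alpha$, provided the logic remains non-trivial. The logic then determines a set of infinite words, and its least number of values is the least size of a suitable graph reading those words (Theorem~\ref{thm:general}). The main difficulty is the lower bound. An Nmatrix with the right valid formulas need not respect modus ponens, so its values have no prescribed meaning. We recover a graph from it by exchanging subformulas inside one large refuted formula.

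Several tools are borrowed. Our values combine a bounded look-ahead, as in \cite{CLSZ,CM}, with a countdown similar to that of \cite{DP}. Graphs reading infinite words, their recoding by windows and their relation to regular languages come from the theory of sofic shifts \cite{LM}. Refuting small matrices by a formula with many variables goes back to Dugundji \cite{Du}, and our count of vertices is a variant of the fooling-set argument for automata \cite{Bi}.

\section*{A Characterization of $\LL_n^k$ by Traces}

Formulas are built from denumerably many variables by $\land,\lor,\to,\neg,\cons$. Axioms are schemas, and modus ponens is the only rule. The logic mbCciw extends classical positive logic by
\[
\alpha\lor\neg\alpha,\qquad \cons\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \cons\alpha\lor(\alpha\land\neg\alpha).
\]
We name the further axioms as in \cite[Definition 4]{CO}:
\[
(cc^n)\ \ \cons^{n+2}\alpha,\qquad (dn)\ \ \neg\neg\alpha\leftrightarrow\alpha,\qquad (ip^j)\ \ \neg\cons^j\neg\alpha\leftrightarrow\neg\cons^j\alpha .
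\]
Throughout, $n$ is a natural number and $0\le k\le\omega$. Fix a variable $q$, and put $\bot:=q\land\neg q\land\cons q$ and $\sneg\alpha:=\alpha\to\bot$.

\begin{definition}
Let $\LL_\omega^0:=\mathrm{mbCciw}$. For $k\geq 1$, let $\LL_\omega^k$ be $\mathrm{mbCciw}$ plus $(dn)$ and the axioms $(ip^j)$ with $1\le j<k$. Let $\LL_n^k:=\LL_\omega^k+(cc^n)$.

A \emph{control formula} is built by $\land,\lor,\to$ from formulas $\cons^iq$ and $\neg\cons^iq$, $i\ge0$. A \emph{control logic of level $k$} is a non-trivial logic $\LL_\omega^k+A$, where $A$ is any set of control formulas, taken as schemas.
\end{definition}

An \emph{Nmatrix} consists of a set of values, a subset of designated values and, for each connective, a multioperation that assigns a non-empty set of values to each tuple of arguments. In a \emph{partial Nmatrix} (PNmatrix) \cite{BLZ}, these sets may be empty. A \emph{valuation} gives a value to every formula, so that the value of a compound formula belongs to the set assigned to the values of its immediate subformulas. Validity and consequence are defined using \emph{all} valuations. We say that $\M$ \emph{characterizes} $L$ if $\vDash_\M$ and $\vdash_L$ agree for arbitrary sets of premises. It \emph{weakly characterizes} $L$ if its valid formulas are the theorems of $L$.

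Let $\M_0$ be the Nmatrix with values $T,t,F$, designated set $D=\{T,t\}$, and
\[
\neg T=\{F\},\qquad \neg t=\neg F=D,\qquad \cons t=\{F\},\qquad \cons T=\cons F=D.
\]
A binary connective returns $D$ or $\{F\}$, according to its classical table applied to designation. We use the known fact that $\M_0$ characterizes mbCciw (see \cite[p.~263]{CC} and \cite{Av07}). A \emph{model} of an axiomatic extension $L$ of mbCciw is a valuation over $\M_0$ that designates all instances of the axioms of $L$. Treating those instances as premises, we get
\begin{equation}\label{eq:models}
\Gamma\vdash_L\alpha\quad\text{iff}\quad\text{every model of $L$ that designates $\Gamma$ designates $\alpha$.}
\end{equation}
In $\M_0$ the formula $\bot$ is never designated. Hence, if we put
\[
T[\alpha]:=\sneg\neg\alpha,\qquad t[\alpha]:=\alpha\land\neg\alpha,\qquad F[\alpha]:=\sneg\alpha,
\]
then $c[\alpha]$ is designated exactly when $\alpha$ has the value $c$.

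\begin{definition}
The \emph{trace} of $\alpha$ under a valuation $\vartheta$ over $\M_0$ is
\[
\tr(\alpha)=\big(\vartheta(\alpha),\vartheta(\cons\alpha),\vartheta(\cons^2\alpha),\dots\big).
\]
It belongs to the set $\Omega$ of sequences $x=x_0x_1\dots$ over $\{T,t,F\}$ such that, for all $i$, $x_{i+1}=F$ iff $x_i=t$. A finite word is \emph{legal} if it is a prefix of a member of $\Omega$. The \emph{shift} of $x$ is $Sx=x_1x_2\dots$.
\end{definition}

Clearly $\tr(\cons\alpha)=S\,\tr(\alpha)$. To describe negation, let $\overline T=F$, $\overline t=t$ and $\overline F=T$, and define
\[
\begin{array}{lll}
x\rhd_0y & \text{iff} & y_0\in\neg x_0 \text{ in } \M_0;\\
x\rhd_ky & \text{iff} & y_0=\overline{x_0}\ \text{ and }\ y_j=x_j \text{ for } 1\le j<k\qquad(k\ge1).
\end{array}
\]
The relation $\rhd_k$ implies $\rhd_0$. It depends only on the first $k^*$ letters, so we also apply it to words of at least that length.

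\begin{lemma}\label{lem:neg}
A valuation over $\M_0$ is a model of $\LL_\omega^k$ iff $\tr(\alpha)\rhd_k\tr(\neg\alpha)$ for every $\alpha$.
\end{lemma}

\begin{proof}
For $k=0$ both sides always hold. Let $k\ge1$, $x=\tr(\alpha)$ and $y=\tr(\neg\alpha)$. A formula $\neg\beta$ is undesignated exactly when $\beta$ has the value $T$. Checking the three values of $x_0$, we see that $(dn)$ holds at $\alpha$ iff $y_0=\overline{x_0}$. Likewise, $(ip^j)$ holds at $\alpha$ iff $x_j=T\Leftrightarrow y_j=T$. So $x\rhd_ky$ implies these axioms at $\alpha$.

Conversely, assume the axioms and argue by induction on $j$, for $1\le j<k$. We have $x_{j-1}=t$ iff $y_{j-1}=t$, and therefore $x_j=F$ iff $y_j=F$. Together with $(ip^j)$, this gives $x_j=y_j$.
\end{proof}

\begin{definition}
A non-empty set $X\subseteq\Omega$ is \emph{$k$-admissible} if:
\begin{enumerate}
\item $X$ is closed, that is, it contains each sequence all of whose finite prefixes are prefixes of members of $X$;
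\item $Sx\in X$ for every $x\in X$;
\item for every $x\in X$ there is $y\in X$ with $x\rhd_ky$.
\end{enumerate}
\end{definition}

An admissible set has a member beginning with $F$ and a member beginning with a letter of $D$. Indeed, take $x\in X$. If $x_0\in\{t,F\}$, use $x$ and $Sx$. If $x_0=T$, use $x$ and any $y\in X$ with $x\rhd_ky$.

\begin{lemma}\label{lem:real}
Let $X$ be $k$-admissible. For each variable $p$, choose $x^p,y^p\in X$ with $x^p\rhd_ky^p$. Then some model of $\LL_\omega^k$ has all its traces in $X$ and satisfies $\tr(p)=x^p$ and $\tr(\neg p)=y^p$ for every $p$.
\end{lemma}

\begin{proof}
Define $\tau(\alpha)\in X$ by recursion. Let $\tau(p)=x^p$ and $\tau(\cons\alpha)=S\tau(\alpha)$. Choose $\tau(\neg\alpha)$ so that $\tau(\alpha)\rhd_k\tau(\neg\alpha)$, taking $y^p$ when $\alpha=p$. For a binary connective $\#$, choose $\tau(\alpha\#\beta)$ with first letter in $\tau(\alpha)_0\,\#\,\tau(\beta)_0$; the preceding observation makes this possible. Then $\vartheta(\alpha):=\tau(\alpha)_0$ is a valuation over $\M_0$ with $\tr=\tau$, and Lemma~\ref{lem:neg} applies.
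\end{proof}

Whether the instance at $\alpha$ of a control formula is designated depends only on a finite prefix of $\tr(\alpha)$. We may therefore say that a member of $\Omega$ \emph{satisfies} a control formula. For a control logic $L$, let $X_L$ be the set of all traces of formulas in models of $L$.

\begin{theorem}\label{thm:traces}
Let $L=\LL_\omega^k+A$ be a control logic. Then $X_L$ is the largest $k$-admissible set whose members all satisfy $A$. The models of $L$ are the models of $\LL_\omega^k$ with all traces in $X_L$. Moreover, $L\mapsto X_L$ is a bijection from the control logics of level $k$ onto the $k$-admissible sets.
\end{theorem}

\begin{proof}
By non-triviality and \eqref{eq:models}, $L$ has a model. A model composed with a substitution is a model, so $X_L$ is the set of traces of $q$ in models of $L$. The models form a closed subset of a product of finite discrete spaces, and $\tr(q)$ depends continuously on the model. Hence $X_L$ is compact, and so closed. The other two conditions of admissibility are witnessed by $\tr(\cons\alpha)$ and $\tr(\neg\alpha)$.

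The members of $X_L$ satisfy $A$, which gives the description of the models. If $X$ is $k$-admissible and its members satisfy $A$, the valuations of Lemma~\ref{lem:real} are models of $L$. Hence $X\subseteq X_L$.

By \eqref{eq:models}, $k$ and $X_L$ determine $L$. Finally, given a $k$-admissible $X$, take the axioms $\sneg\bigwedge_i u_i[\cons^iq]$, for all legal words $u$ that are not prefixes of members of $X$. Since $X$ is closed, its members are exactly the sequences in $\Omega$ satisfying these axioms. The resulting logic is non-trivial by Lemma~\ref{lem:real}, and its set of traces is $X$.
\end{proof}

\begin{corollary}\label{cor:Xn}
The logics $\LL_\omega^k$ and $\LL_n^k$ are control logics of level $k$. Their sets of traces are, respectively, $\Omega$ and
\[
X_n=\{x\in\Omega : x_i\ne t\text{ for all } i>n\}.
\]
\end{corollary}

\begin{proof}
Both sets are closed, and are preserved by $S$ and by the replacement of $x_0$ with $\overline{x_0}$. So they are $k$-admissible for every $k$. A sequence $x$ satisfies $\cons^{n+2}q$ iff $x_{n+1}\ne t$. Thus $x$ and all its shifts satisfy it iff $x\in X_n$. Apply Lemma~\ref{lem:real} and Theorem~\ref{thm:traces}.
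\end{proof}

For $\LL_n^k$, this is essentially the RNmatrix semantics of \cite{CO}, stated in terms of traces. We now move its restrictions into the tables.

\section*{$\M_n^k$: Snapshots with a Countdown}

\begin{definition}
A \emph{presentation} of $X\subseteq\Omega$ is a finite directed graph in which every vertex $a$ has a label $\lambda(a)\in\{T,t,F\}$ and at least one successor, and such that $X$ is the set of label sequences read along its infinite paths. Paths may start anywhere and may repeat vertices.

A presentation has \emph{foresight} $m$, where $1\le m\le\omega$, if for each vertex $a$ all sequences read from $a$ have the same first $m$ letters. These form the \emph{window} $w(a)$. We write $\mu_m(X)$ for the least number of vertices in a presentation of $X$ with foresight $m$, and put $\mu_m(X)=\infty$ if there is none.
\end{definition}

\begin{definition}
Let $L$ be a control logic of level $k$, and let $G$ be a presentation of $X_L$ with foresight $k^*$. The Nmatrix $\M^k(G)$ has the vertices of $G$ as values, with $a$ designated iff $\lambda(a)\in D$. Its multioperations are
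\[
\begin{array}{lll}
a\,\#\,b & = & \{e : \lambda(e)\in\lambda(a)\,\#\,\lambda(b)\},\quad\text{for }\#\in\{\land,\lor,\to\};\\
\neg a & = & \{b : w(a)\rhd_k w(b)\};\\
\cons a & = & \{b : b\text{ is a successor of }a\}.
\end{array}
\]
\end{definition}

These sets are non-empty, because $X_L$ is $k$-admissible and every vertex has a successor.

\begin{theorem}[Soundness and Completeness]\label{thm:sc}
In the conditions of the definition above, $\Gamma\vdash_L\alpha$ iff $\Gamma\vDash_{\M^k(G)}\alpha$, for all $\Gamma$ and $\alpha$.
\end{theorem}

\begin{proof}
By \eqref{eq:models}, it suffices to show that the models of $L$ are exactly the composites $\lambda h$, where $h$ is a valuation over $\M^k(G)$.

Let $h$ be such a valuation. For each $\alpha$, the values $h(\alpha),h(\cons\alpha),\dots$ form an infinite path. It reads a member of $X_L\subseteq\Omega$ beginning with $w(h(\alpha))$. With the clauses for $\neg$ and $\#$, this shows that $\lambda h$ is a valuation over $\M_0$, that its traces lie in $X_L$, and that $\tr(\alpha)\rhd_k\tr(\neg\alpha)$. By Lemma~\ref{lem:neg} and Theorem~\ref{thm:traces}, it is a model of $L$.

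Conversely, let $\vartheta$ be a model of $L$. Every formula is uniquely of the form $\cons^i\beta$, where $\beta$ is not of the form $\cons\gamma$. For each such $\beta$, choose a path $a_0a_1\dots$ reading $\tr(\beta)$, and put $h(\cons^i\beta)=a_i$. Then $\lambda h=\vartheta$, so $h$ respects the binary connectives. It respects $\cons$ by construction. Since $\tr(\alpha)$ begins with $w(h(\alpha))$ for every $\alpha$, it respects $\neg$ by Lemma~\ref{lem:neg}.
\end{proof}

To obtain a small presentation of $X_n$, we keep the first letters of a trace and a count of how far away its last contradiction is. Let $1\le m\le n+1$. For $x\in X_n$, let $d(x)$ be the least $d\ge0$ such that $x_i\ne t$ for all $i\ge m+d$, and put
\[
\sigma(x)=(x_0\dots x_{m-1},\,d(x)).
\]
Note that $d(Sx)=\max\{d(x)-1,0\}$.

\begin{definition}
A \emph{snapshot} is a pair $(w,d)$, where $w$ is a legal word of length $m$, $0\le d\le n+1-m$, and $w$ does not end in $t$ if $d=1$. The graph $G_{n,m}$ has the snapshots as vertices, with $\lambda(w,d)=w_0$. There is an edge from the snapshot $(w,d)$ to the snapshot $(w',d')$ iff $d'=\max\{d-1,0\}$ and $w'=w_1\dots w_{m-1}c$ for a letter $c$ such that
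\[
wc\text{ is legal},\qquad c\ne t\text{ if }d=0,\qquad c=t\text{ if }d=1.
\]
\end{definition}

\begin{lemma}\label{lem:graph}
For $1\le m\le n+1$, the graph $G_{n,m}$ is a presentation of $X_n$ with foresight $m$, and no such presentation has fewer vertices. It has $f_{m+4}+(n-m)f_{m+3}$ vertices if $m\le n$, and $f_{n+4}$ if $m=n+1$.
\end{lemma}

\begin{proof}
Each $\sigma(x)$ is a snapshot, since $d(x)=1$ gives $x_m=t$ and hence $x_{m-1}\ne t$. Conversely, let $(w,d)$ be a snapshot. Continue $w$ by placing $t$ at position $m+d-1$ if $d\ge1$. At all other new positions, place $F$ after a $t$ and $T$ otherwise. No two letters $t$ are adjacent, so we obtain $x\in X_n$ with $\sigma(x)=(w,d)$.

There is always an edge from $\sigma(x)$ to $\sigma(Sx)$. So every vertex has a successor, and every $x\in X_n$ is read. Now consider any infinite path from $(w,d)$. It reads a sequence $x\in\Omega$ beginning with $w$, and the letter appended on leaving its vertex of index $i$ is $x_{m+i}$. For $i\ge d$ the counter is $0$, so $x_{m+i}\neq t$. As $m+d\le n+1$, we get $x\in X_n$. Thus $G_{n,m}$ presents $X_n$ with foresight $m$.

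For minimality, let $G$ be any presentation of $X_n$ with foresight $m$. For a vertex $a$, let $d(a)$ be the maximum of $d(z)$ over the sequences $z$ read from $a$. We show that every snapshot $(w,d)$ equals $(w(a),d(a))$ for some $a$.

Take $x\in X_n$ with $\sigma(x)=(w,d)$, and let $s=n+1-m-d$. A member of $\Omega$ can always be extended to the left, by putting $t$ before $F$, and $T$ before $T$ or $t$. So there is a word $u$ of length $s$ with $ux\in\Omega$, and the choice of $s$ gives $ux\in X_n$. Let $a$ be the vertex reached after $s$ steps on a path reading $ux$. Then $x$ is read from $a$, so $w(a)=w$ and $d(a)\ge d$. If $z$ is read from $a$, then $uz$ is read in $G$, so $uz\in X_n$. Therefore $z_i\ne t$ for $i\ge n+1-s=m+d$, and $d(a)=d$.

It remains to count. There are $f_{m+1}$ legal words of length $m$ ending in $t$, and $f_{m+2}$ others. This holds for $m=1$, and follows by induction: a word ending in $t$ continues only by $F$, and any other word by $T$ or $t$. So there are $f_{m+3}$ legal words of length $m$. If $m=n+1$, only $d=0$ occurs, giving $f_{n+4}$ snapshots. If $m\le n$, their number is
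\[
(n+2-m)f_{m+3}-f_{m+1}=f_{m+4}+(n-m)f_{m+3}.\qedhere
\]
\end{proof}

Each legal word of length $n+1$ has exactly one continuation in $X_n$. Hence $|X_n|=f_{n+4}$, and for presentations of $X_n$ foresight $n+1$ implies every foresight. It follows that, for $m=\min\{k^*,n+1\}$, the graph $G_{n,m}$ has foresight $k^*$, and
\begin{equation}\label{eq:mu}
\mu_{k^*}(X_n)=\nu(n,k).
\end{equation}
With this $m$, we define $\M_n^k:=\M^k(G_{n,m})$.

\medskip
\noindent\textbf{Example} Let $n=3$ and $k\le1$, and write $c_d$ for the snapshot $(c,d)$. There are 11 values, and the table for $\cons$ is
\[
\begin{array}{c|ccccccc}
a & T_0,F_0 & T_1,F_1 & T_2,F_2 & T_3,F_3 & t_0 & t_2 & t_3\\ \hline
\cons a & \{T_0\} & \{t_0\} & \{T_1\} & \{T_2,t_2\} & \{F_0\} & \{F_1\} & \{F_2\}
\end{array}
\]
Think of a report that is audited, with each audit audited in turn. The value $T_3$ says that the report is accepted without dispute, and that the third audit is the last disputed one. It leaves open whether the first audit is disputed. Recording that fact would split $T_3$ and $F_3$, and give the 13 values mentioned in \cite{CO}.

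\section*{Why Fewer Values Do Not Suffice}

We now show that an arbitrary finite PNmatrix for a control logic yields a presentation that is no larger. Call a formula $\cons^ip$, where $p$ is a variable other than $q$, a \emph{tower} on $p$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $h$ be a valuation over a PNmatrix, let $\star\in\{\neg,\cons\}$, and let $\alpha,\beta$ be towers on different variables with $h(\alpha)=h(\beta)$. Let $\rho$ be the map on formulas that interchanges $\star\alpha$ and $\star\beta$, fixes the variables, and commutes with the main connective of every other formula. Then $\rho\rho$ is the identity, and $h\rho$ is a valuation.
\end{lemma}

\begin{proof}
Neither $\alpha$ nor $\beta$ contains $\star\alpha$ or $\star\beta$, so $\rho$ fixes both. We prove $\rho\rho(\gamma)=\gamma$ by induction. The only case to check is $\gamma=\star\gamma'$ with $\gamma'\notin\{\alpha,\beta\}$. Here $\rho(\gamma')\notin\{\alpha,\beta\}$, since otherwise $\gamma'=\rho\rho(\gamma')\in\{\alpha,\beta\}$. Hence $\rho\rho(\gamma)=\star\rho\rho(\gamma')=\gamma$.

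Wherever $\rho$ commutes with the main connective, $h\rho$ inherits the valuation condition from $h$. At $\star\alpha$ we have
\[
h\rho(\star\alpha)=h(\star\beta)\in\star h(\beta)=\star h(\alpha)=\star\,h\rho(\alpha),
\]
and the case of $\star\beta$ is symmetric.
\end{proof}

\begin{theorem}\label{thm:extract}
Let $L$ be a control logic of level $k$, and let $m$ and $N$ be positive integers with $m\le k^*$. There is a formula $\varphi$, not a theorem of $L$, with the following property. If a PNmatrix $\M$ with at most $N$ values validates all theorems of $L$ but not $\varphi$, then $\mu_m(X_L)\le N$. If, in addition, each set $\cons a$ in $\M$ has at most one element, then $|X_L|\le N$.
\end{theorem}

\begin{proof}
Let $X=X_L$, and let $W$ be the set of legal words of length $m$. The \emph{windows} of $x\in X$ are the words $x_i\dots x_{i+m-1}$, for $i=0,1,\dots$. Let $Y_s\subseteq W^s$ consist of the sequences formed by the first $s$ windows of a member of $X$. Since $X$ is closed under $S$, any $s$ consecutive windows of a member of $X$ form an element of $Y_s$.

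For $w\in W$, put
\[
w[\alpha]:=w_0[\alpha]\land\bigwedge_{1\le j<m}w_j[\cons^j\neg\alpha],
\]
omitting the second part if $m=1$. By Lemma~\ref{lem:neg} and $m\le k^*$, a model of $L$ designates $w[\alpha]$ iff $\tr(\alpha)$ begins with $w$. It is essential that $w[\alpha]$ describes this window through $\neg\alpha$, without mentioning $\cons\alpha$.

\medskip
\noindent\emph{Step 1: the formula.} Consider the directed graphs whose vertices belong to $\{1,\dots,N\}\times W$. Call such a graph \emph{$s$-correct} if the sequences of second components along its paths with $s$ vertices are exactly the members of $Y_s$. There are finitely many graphs. So we can fix $\ell\ge2$ such that every graph that is $s$-correct for $1\le s\le\ell$ is $s$-correct for all $s\geq1$.

To each $(w^0,\dots,w^\ell)\in Y_{\ell+1}$ allot $\ell N^{\ell+1}$ variables of its own, all different from $q$. For each such variable $p$, form the formulas $w^i[\cons^ip]$, $0\le i\le\ell$. Let $\delta_0$ be the conjunction of all the formulas so formed, and let $\varphi:=\sneg\delta_0$. By Lemma~\ref{lem:real} and Theorem~\ref{thm:traces}, some model of $L$ designates $\delta_0$. Hence $\varphi$ is not a theorem.

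\medskip
\noindent\emph{Step 2: diagrams.} Let $\M$ be as in the statement, with values among $1,\dots,N$. A \emph{diagram} assigns to each of finitely many variables $p\ne q$ a \emph{row}: a finite non-empty sequence of entries $(a^{p,i},w^{p,i})$, $i=0,1,\dots$, each consisting of a value and a member of $W$. The diagram is \emph{attained} if there are a valuation $h$ over $\M$ and a conjunction $\delta$ of all the formulas $w^{p,i}[\cons^ip]$, in some order and bracketing, such that $h(\cons^ip)=a^{p,i}$ for all entries and $h(\sneg\delta)$ is undesignated. Attained diagrams have the following three properties.

\smallskip
(a) \emph{The second components of a row are the first windows of a member of $X$.} Indeed, $\sneg\delta$ is not valid in $\M$, so it is not a theorem of $L$. By \eqref{eq:models}, a model of $L$ designates $\delta$. For the row of $p$, take the trace of $p$ in that model.

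\smallskip
(b) \emph{If entries in two different rows have the same value, then interchanging the parts of the rows strictly after those entries gives an attained diagram.} Suppose $h(\cons^ip)=h(\cons^jp')$ with $p\ne p'$, and apply Lemma~\ref{lem:exchange} with $\star=\cons$. The map $\rho$ interchanges $\cons^{i+r}p$ and $\cons^{j+r}p'$ for every $r\ge1$. It fixes all other towers and $\bot$. For a tower $\gamma$, no step in building $w[\gamma]$ from $\gamma$ and $\bot$ produces another tower. Therefore $\rho(w[\gamma])=w[\rho(\gamma)]$. It follows that $\rho(\delta)$ is a conjunction of the formulas of the new diagram, and that $h\rho$ gives its towers the required values. Finally, $h\rho(\sneg\rho(\delta))=h(\sneg\delta)$ is undesignated.

\smallskip
(c) \emph{If $(a,w)$ and $(a,w')$ occur in different rows, and the latter is not the last entry of its row, then $w=w'$.} Let $(b,u)$ be the entry following $(a,w')$. By (a), the window $u$ follows $w'$ in a member of $X$. By (b) and (a), it also follows $w$ in a member of $X$. Hence $w_j=u_{j-1}=w'_j$ for $1\le j<m$, and
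\[
w_0=t\iff u_0=F\iff w'_0=t .
\]
So $w\ne w'$ would force $\{w_0,w'_0\}=\{T,F\}$. In that case, name the towers of the two entries $\alpha$ and $\beta$ so that $\delta$ has the conjuncts $T[\alpha]=\sneg\neg\alpha$ and $F[\beta]=\sneg\beta$. Apply Lemma~\ref{lem:exchange} with $\star=\neg$. Then $\rho(\delta)$ has the conjuncts $\sneg\neg\beta$ and $\sneg\beta$, which no valuation over $\M_0$ designates together. Thus $\sneg\rho(\delta)$ is a theorem of $L$. But the valuation $h\rho$ gives it the undesignated value $h(\sneg\delta)$, a contradiction.

\medskip
\noindent\emph{Step 3: the graph.} A valuation refuting $\varphi$ in $\M$ gives an attained diagram with rows of length $\ell+1$. The rows belonging to one member of $Y_{\ell+1}$ take at most $N^{\ell+1}$ different forms. So, for each member of $Y_{\ell+1}$, we can select $\ell$ variables with identical rows. Let $G$ have as vertices the entries in positions $0,\dots,\ell-1$ of the selected rows. Its edges are the pairs of consecutive entries in these positions.

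Any two vertices occur in non-final positions of rows of different variables, because each selected row has at least two copies. By (c), distinct vertices have distinct values. Hence $G$ has at most $N$ vertices.

We claim that $G$ is $s$-correct for $1\le s\le\ell$. Every member of $Y_s$ extends to a member of $Y_{\ell+1}$, so it is carried by a path. Conversely, let $v_1\dots v_s$ be a path. For $s=1$, use (a). For $s\ge2$, choose selected rows $R_1,\dots,R_{s-1}$ such that $v_i,v_{i+1}$ are consecutive in $R_i$. As each selected row has $\ell$ copies, we may take them on distinct variables. Use (b) to exchange the tails of $R_1$ and $R_2$ after $v_2$. The first row now contains the segment $v_1v_2v_3$. Exchange its tail after this $v_3$ with that of $R_3$, which is still untouched, and continue through the remaining rows. After $s-2$ exchanges, $v_1\dots v_s$ is a segment of a row of an attained diagram. By (a), its second components form a member of $Y_s$. This proves the claim, and so $G$ is $s$-correct for all $s$.

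Label each vertex $(a,w)$ by $w_0$, and delete the vertices from which no infinite path starts. Consider an infinite path from $(a,w)$. For every $s$, its first $s$ vertices carry the first $s$ windows of a member of $X$. So the sequence it reads belongs to $X$, because $X$ is closed. Taking $s=m$ shows that this sequence begins with $w$. Conversely, given $x\in X$, for every $s$ some path carries the first $s$ windows of $x$. By K\"onig's lemma, some infinite path reads $x$. We have obtained a presentation of $X$ with foresight $m$ and at most $N$ vertices.

Finally, an edge from $(a,w)$ to $(b,u)$ satisfies $b\in\cons a$. If each $\cons a$ has at most one element, then each vertex has only one successor, and only one sequence is read from it. In this case $|X|\le N$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $L$ be a control logic of level $k\le\omega$, and let $\mu=\mu_{k^*}(X_L)$.
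\begin{enumerate}
\item If $\mu$ is finite, then an Nmatrix with $\mu$ values characterizes $L$.
\item For every positive integer $N<\mu$, there is a non-theorem of $L$ that is valid in every PNmatrix with at most $N$ values validating all theorems of $L$. In particular, no PNmatrix with at most $N$ values weakly characterizes $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is Theorem~\ref{thm:sc}. For finite $k$, item 2 is Theorem~\ref{thm:extract} with $m=k^*$. Let $k=\omega$. If $X_L$ is finite, the graph on $X_L$ with labels $\lambda(x)=x_0$ and edges from $x$ to $Sx$ is a presentation with foresight $\omega$. So in any case $N<\mu$ implies $N<|X_L|$. Choose a finite $m$ such that the members of $X_L$ have more than $N$ prefixes of length $m$. Then $\mu_m(X_L)>N$, and Theorem~\ref{thm:extract} applies.
\end{proof}

\section*{$\LL_n^k$: the exact cost of control}

\begin{theorem}[Optimal Soundness and Completeness]\label{thm:main}
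Let $n\ge0$ and $0\le k\le\omega$, and let $\nu(n,k)$ be given by \eqref{eq:nu}.
\begin{enumerate}
\item The Nmatrix $\M_n^k$ has $\nu(n,k)$ values, and $\Gamma\vdash_{\LL_n^k}\alpha$ iff $\Gamma\vDash_{\M_n^k}\alpha$, for all $\Gamma$ and $\alpha$.
\item Every PNmatrix that weakly characterizes $\LL_n^k$ has at least $\nu(n,k)$ values.
\item If, in such a PNmatrix, each set $\cons a$ has at most one element, then there are at least $f_{n+4}$ values. Some Nmatrix with deterministic $\cons$ and $f_{n+4}$ values characterizes $\LL_n^k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:Xn}, the set of traces is $X_n$. Item 1 follows from Lemma~\ref{lem:graph} and Theorem~\ref{thm:sc}, and item 2 from \eqref{eq:mu} and Theorem~\ref{thm:general}. Since $|X_n|=f_{n+4}$, the bound in item 3 is the last assertion of Theorem~\ref{thm:extract}. To attain it, apply Theorem~\ref{thm:sc} to the graph on $X_n$ with edges from $x$ to $Sx$.
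\end{proof}

The first values of $\nu(n,k)$ are the following.
\[
\begin{array}{c|ccccccc}
 & n=0 & 1 & 2 & 3 & 4 & 5 & 6\\ \hline
k=0,1 & 3&5&8&11&14&17&20\\
k=2 & 3&5&8&13&18&23&28\\
k=3 & 3&5&8&13&21&29&37\\
k=4 & 3&5&8&13&21&34&47\\
k\ge5 & 3&5&8&13&21&34&55
\end{array}
\]

\noindent\textbf{Remark} For $1\le k<n$, formula \eqref{eq:nu} gives $\nu(n,k+1)-\nu(n,k)=(n-k-1)f_{k+2}$. Since $\nu(n,n)=f_{n+4}$, a non-deterministic $\cons$ saves values exactly when $k^*\le n-2$. In particular, the 3-valued and 5-valued Nmatrices of \cite{CO} are optimal.

\begin{corollary}
Given $n$ in binary, a finite $k$ in unary, a finite set $\Gamma$ and a formula $\alpha$, deciding whether $\Gamma\vdash_{\LL_n^k}\alpha$ is coNP-complete.
\end{corollary}

\begin{proof}
An assignment to the subformulas of $\Gamma\cup\{\alpha\}$ that respects the tables of $\M_n^k$ extends to a valuation, since no entry is empty. A snapshot takes $O(k^*+\log(n+2))$ bits, and the tables can be checked in polynomial time from their definitions. Hence the problem is in coNP. It is hard because consequence between formulas built from $\land,\lor,\to$ is classical.
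\end{proof}

The Fixed Point Theorem of \cite{CO} states that $\LL_n^k=\LL_n^{n+1}$ for finite $k\ge n+2$. Traces show that the hierarchy collapses nowhere else, and give its entire order.

\begin{theorem}
For $n,n'\ge0$ and $0\le k,k'\le\omega$, we have $\LL_n^k\subseteq\LL_{n'}^{k'}$ iff $n'\le n$ and $\min\{k,n'+1\}\le k'$. In particular, the logics $\LL_n^k$ with $0\le k\le n+1$ are pairwise distinct.
\end{theorem}

\begin{proof}
By \eqref{eq:models}, the inclusion holds iff every model of $\LL_{n'}^{k'}$ is a model of $\LL_n^k$. By Lemmas~\ref{lem:neg} and~\ref{lem:real} and Theorem~\ref{thm:traces}, this holds iff $X_{n'}\subseteq X_n$ and $\rhd_{k'}$ implies $\rhd_k$ on $X_{n'}$. The first condition means $n'\le n$, as the sequence $T^{n'}tFTT\dots$ shows.

The second condition holds if $k\le k'$. It also holds if $k'\ge n'+1$: members of $X_{n'}$ are determined by their first $n'+1$ letters, so $x\rhd_{k'}y$ forces $y=\overline{x_0}x_1x_2\dots$. Suppose instead that $k'<k$ and $k'\le n'$. If $k'=0$, take $x=tFTT\dots$ and $y=TTT\dots$. If $k'\ge1$, take $x=TTT\dots$ and $y=FT^{k'-1}tFTT\dots$. In both cases $x,y\in X_{n'}$ and $x\rhd_{k'}y$, while $x\rhd_ky$ fails.
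\end{proof}

\section*{Regular Patterns of Control}

The axiom $(cc^n)$ stops all disagreement after a fixed level. Other control logics allow it to continue indefinitely, but prescribe its pattern. For each finite level, we can say exactly which patterns have a finite semantics.

\begin{theorem}\label{thm:regular}
Let $L$ be a control logic of finite level $k$. The following are equivalent:
\begin{enumerate}
\item some finite Nmatrix characterizes $L$;
\item some finite PNmatrix weakly characterizes $L$;
\item the set $P$ of finite prefixes of members of $X_L$ is a regular language.
\end{enumerate}
If $L=\LL_\omega^k+A$ with $A$ finite, these conditions hold, and a characteristic Nmatrix of least size can be computed from $k$ and $A$.
\end{theorem}

\begin{proof}
Let $m=k^*$. By Theorem~\ref{thm:general}, each of items 1 and 2 is equivalent to $\mu_m(X_L)<\infty$. The non-empty words of $P$ are those read along the finite paths of any presentation, so $\mu_m(X_L)<\infty$ implies item 3.

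Conversely, take a deterministic finite automaton for $P$, and let $s(u)$ be its state after reading $u$. Take as vertices the pairs $(s(u),w)$ with $uw\in P$ and $w$ of length $m$, labelled by $w_0$. Whenever $uwc\in P$ for a letter $c$, draw an edge from $(s(u),w)$ to $(s(uw_0),w_1\dots w_{m-1}c)$. This depends on $u$ only through $s(u)$, and every vertex has a successor. An infinite path from $(s(u),w)$ reads a sequence $x$ that begins with $w$ and is such that all finite prefixes of $ux$ are in $P$. So $ux\in X_L$, and hence $x\in X_L$. Every $x\in X_L$ is read by starting with the empty word $u$. Thus $\mu_m(X_L)<\infty$.

Now let $A$ be finite. Choose $\ell\ge\max\{m,2\}$ such that satisfaction of $A$ depends only on the first $\ell$ letters. Start with the legal words of length $\ell$ that satisfy $A$, labelled by their first letters. Draw an edge from $w$ to $w'$ when $w'$ begins with $w_1\dots w_{\ell-1}$. Repeatedly delete any $w$ that has no remaining successor, or no remaining $w'$ with $w\rhd_kw'$. Prefixes of members of $X_L$ are never deleted. The set presented by the final graph therefore contains $X_L$. It is $k$-admissible and its members satisfy $A$, so it equals $X_L$ by Theorem~\ref{thm:traces}. This presentation has foresight $\ell\ge m$.

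It remains to test the finitely many smaller labelled graphs in which every vertex has a successor. Foresight $m$ is checked on paths with $m$ vertices. By K\"onig's lemma, two such graphs present the same set iff they read the same finite words, and equivalence of finite automata is decidable. Theorems~\ref{thm:sc} and~\ref{thm:general} turn a least presentation into a least Nmatrix.
\end{proof}

\noindent\textbf{Example} Let $k$ be finite and $E\subseteq\{2,3,\dots\}$. Consider the members of $\Omega$ in which the distance between any two successive occurrences of $t$ belongs to $E$. This is a version of the gap shifts of \cite{LM}. They form a $k$-admissible set containing $X_1$, and so determine a control logic between $\LL_\omega^k$ and $\LL_1^k$. Its prefixes are the legal words with no factor $tFT^{e-2}t$ for $e\ge2$, $e\notin E$. In particular, $tFT^{e-2}t$ is a prefix iff $e\in E$. We obtain continuum many logics, and by Theorem~\ref{thm:regular} the logic of $E$ has a finite characteristic Nmatrix iff $E$ is eventually periodic.

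\begin{corollary}
For finite $k$, the least number of values of a characteristic Nmatrix for $\LL_\omega^k$ is $f_{k^*+3}$. No finite PNmatrix weakly characterizes $\LL_\omega^\omega$.
\end{corollary}

\begin{proof}
A presentation of $\Omega$ with finite foresight $m$ needs a vertex for each of the $f_{m+3}$ legal words of length $m$. These words suffice, with an edge from $w$ to $w_1\dots w_{m-1}c$ whenever $wc$ is legal. Since $\Omega$ is infinite, $\mu_\omega(\Omega)=\infty$. Apply Corollary~\ref{cor:Xn} and Theorem~\ref{thm:general}.
\end{proof}

The two dimensions of the hierarchy thus have different semantic costs. For fixed finite $k$ and $n\ge k^*$, tolerating one more level of inconsistency costs exactly $f_{k^*+3}$ further values. Exponential growth comes from negation: once $\alpha$ and $\neg\alpha$ must agree on a level of consistency, the value of $\alpha$ has to settle that level in advance.

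\end{document}
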